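# The Price of Uncoordinated Shuffling in Parallel Stochastic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random parallel stochastic algorithm (RAPSA) of Mokhtari, Koppel and Ribeiro, processors update different blocks of the parameter vector, each with a training sample of its own. We ask what happens when each processor obtains its samples by shuffling the training set and reading it once. For smooth convex losses, $N$ iterations on $N$ samples give excess risk $O(1/\sqrt N)$ if the processors share one order. We show that the same holds if they sample independently with replacement. If they shuffle independently, however, the worst-case excess risk of a pass with the best constant stepsize is $\Theta(1/\log N)$. Optimizing over all nonincreasing stepsizes and all averages of the iterates improves this only to $\Theta((N\log N)^{-1/3})$. For strongly convex losses and the standard $1/t$ stepsize, the required number of samples is exponential in the condition number. The lower bounds need only two processors and dimension $O(N)$. The upper bounds depend on neither the number of processors nor the dimension.

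## 1. Introduction

The goal of statistical learning is to find parameters $x\in\mathbb R^p$ that perform well on unseen data. Let $f(x,\theta)$ be a convex loss, and let $\theta_1,\dots,\theta_N$ be independent copies of a random sample $\theta$. From this training set we want to approximate

$$x^*\in\operatorname*{argmin}_x F(x),\qquad F(x):=\mathbb E_\theta[f(x,\theta)].\tag{1}$$

For large $N$ and $p$, Mokhtari, Koppel and Ribeiro (2016) proposed RAPSA. It splits $x$ into $B$ blocks and lets $I$ processors update different blocks at the same time. Its distinctive feature is that the processors need not agree on the sample in use. Its analysis assumes sampling with replacement, which makes the update unbiased. Stochastic gradient methods are usually implemented by shuffling, though, and processors that do not coordinate will shuffle differently. This paper asks whether they still learn.

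For stochastic gradient descent (SGD), shuffling does no harm on smooth convex problems. One pass attains excess risk $O(1/\sqrt N)$ (Nemirovski et al., 2009). Sampling without replacement also has good optimization guarantees (Nagaraj et al., 2019; Mishchenko et al., 2020). Reusing samples is safe because every gradient step is nonexpansive (Hardt et al., 2016). In all these results, a step follows the gradient of a single convex function. A step whose blocks come from different samples does not.

The closest negative results concern nonsmooth losses. Full-batch gradient descent can overfit (Amir et al., 2021; Livni, 2024), and one-pass SGD can have a large training error (Koren et al., 2022). Vansover-Hager et al. (2025) show that, from the second pass on, $T$ steps of SGD with stepsize $\gamma$ have worst-case excess risk of order $1/(\gamma T)+\gamma\sqrt T$. For two passes, tuning $\gamma$ still gives the polynomial rate $N^{-1/4}$, and smoothness removes the effect. For smooth convex losses, Attia and Koren (2021) proved that Nesterov's method can be exponentially unstable. Their mechanism is momentum.

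We define the shuffled version of RAPSA (Section 2) and determine its worst-case excess risk on smooth convex Lipschitz losses, up to absolute constants (Section 3).

| Samples used by the blocks | Excess risk |
|---|---|
| One common order | $O(N^{-1/2})$, classical |
| Independent draws with replacement | $O(N^{-1/2})$, Remark 1 |
| Independent orders, full pass, best constant stepsize | $\Theta(1/\log N)$, Theorem 5 |
| Independent orders, best nonincreasing stepsizes and averaging | $\Theta((N\log N)^{-1/3})$, Theorem 6 |

Shuffling and lack of coordination are each harmless, but together they make the sample complexity of a constant-stepsize pass exponential. Unlike the overfitting bounds above, this holds for smooth losses and on one problem for all stepsizes. With strong convexity, the exponential reappears in the dependence on the condition number (Theorem 7).

Our upper bounds use the replace-one-sample method of algorithmic stability (Bousquet and Elisseeff, 2002; Hardt et al., 2016; Lei and Ying, 2020). Our lower bounds borrow two devices: recording past samples in the iterate (Koren et al., 2022; Livni, 2024), and using exponentially many nearly orthogonal vectors (Feldman, 2016). The new ingredient is a smooth convex amplifier, driven by the samples that one block has already read and another has not.

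## 2. Shuffled Random Parallel Stochastic Algorithm

To cover strongly convex problems as well, we allow a regularization parameter $m\ge0$. Put $F_m(x):=F(x)+\frac m2\|x\|^2$, and let $x^*$ denote a minimizer of $F_m$. Problem (1) is the case $m=0$.

Write $x=[x_1;\dots;x_B]$. We take $I=B$, so that every block is updated at every iteration, and we use one sample per update. Mokhtari et al. (2016) refer to the case $I=B$ as parallel SGD. It isolates the effect of sample selection.

Each block $b$ has a uniformly random bijection $\pi_b:\{0,\dots,N-1\}\to\{1,\dots,N\}$. These are independent of each other and of the data. Starting from $x^0=0$, with deterministic stepsizes $\gamma_t\in[0,1]$, the update is

$$x_b^{t+1}=(1-m\gamma_t)\,x_b^t-\gamma_t\nabla_{x_b}f(x^t,\theta_{\pi_b(t)}),\qquad b=1,\dots,B.\tag{2}$$

> **Algorithm 1: Shuffled RAPSA**
> 1. Each processor $b$ draws its own order $\pi_b$.
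> 2. For $t=0,\dots,N-1$, all processors read $x^t$ and apply (2) in parallel.
> 3. Return $\hat x=\sum_{t=0}^Nq_tx^t$, where the weights $q_t\ge0$ are deterministic and sum to one.

Possible outputs include the last iterate $x^N$ and the averages $\bar x^T:=\frac1T\sum_{t<T}x^t$. We measure the excess risk

$$\mathcal E(\hat x):=\mathbb E[F_m(\hat x)]-F_m(x^*),$$

where the expectation is over the data and the orders.

Algorithm 1 evaluates each pair of a sample and a block exactly once, and no gradient is delayed. If the orders were equal, it would be one-pass SGD.

## 3. Convergence Analysis

We make the following normalized assumptions.

**Assumption 1.** Each $f(\cdot,\theta)$ is convex and has a $1$-Lipschitz gradient.

**Assumption 2.** $\|\nabla f(x,\theta)\|\le1$ for all $x$ and $\theta$.

**Assumption 3.** If $m=0$, then $F$ has a minimizer with $\|x^*\|\le1$.

Under Assumption 1, the restriction $\gamma_t\le1$ is the usual bound by the inverse smoothness constant. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

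### 3.1 Stability of Shuffled RAPSA

We begin by describing one iteration. Let $\theta_1',\dots,\theta_N'$ be an independent copy of the training set. Let $\mathcal F^t$ be generated by both training sets and by the indices $\pi_b(s)$ with $s<t$. Let $R_n^t$ be the orthogonal projection onto the blocks that have not read sample $n$ before iteration $t$.

Given vectors $g_1,\dots,g_N\in\mathbb R^p$, write $[g]$ for the vector whose $b$-th block is the $b$-th block of $g_{\pi_b(t)}$. Finally, put $\omega_t:=\sqrt{N/(N-t)}$.

**Lemma 1.** *We have $\sum_nR_n^t=(N-t)\,\mathrm{Id}$. For $\mathcal F^t$-measurable vectors $g_n$ and $g_n'$,*

$$\mathbb E\big[[g]\mid\mathcal F^t\big]=\frac{\sum_nR_n^tg_n}{N-t},\qquad \mathbb E\big[\langle[g],[g']\rangle\mid\mathcal F^t\big]=\frac{\sum_n\langle R_n^tg_n,g'_n\rangle}{N-t}.$$

*In particular, $\mathbb E\big[\|[g]\|^2\mid\mathcal F^t\big]\le\omega_t^2\max_n\|g_n\|^2$.*

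*Proof.* See Appendix A.1.

The excess of $\omega_t$ over one controls how much an iteration can expand distances. To make this precise, let $x^{t,j}$ be the iterate obtained with the same orders after replacing $\theta_j$ by $\theta_j'$. Let $G^t$ be the vector of partial gradients in (2), and put $D_t^2:=\mathbb E\|x^t-x^*\|^2$.

**Proposition 2.** *Suppose Assumptions 1–3 hold. Let $0\le m\le\frac12$ and $1\le T\le N$. Let $\gamma_t=\gamma/(1+m\gamma t)$ for $t\ge-1$, where $0<\gamma\le1$. Define*

$$H:=\sum_{t<T}\frac1{N-t},\qquad \Lambda:=\min\Big\{\frac{\gamma T^2}N,\frac2m\Big\},\qquad K:=4e^{\Lambda}(H+\sqrt H),$$

*with $2/0=\infty$. Then $\mathbb E\|x^t-x^{t,j}\|^2\le\gamma_{t-1}^2K^2$ for all $j$ and all $t\le T$. Moreover, for $t<T$,*

$$\mathbb E\langle x^t-x^*,G^t\rangle\ \ge\ \mathbb E\langle x^t-x^*,\nabla F(x^t)\rangle-\omega_t^2\gamma_{t-1}K(D_t+1).\tag{3}$$

*Proof.* See Appendix A.2.

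Inequality (3) takes the place of unbiasedness in the usual analysis of SGD, and leads to a risk bound.

**Proposition 3.** *In the setting of Proposition 2, let $m=0$ and $V:=\gamma^2NH$. Then*

$$\mathcal E(\bar x^T)\le\frac{2+V+3V^2K^2}{\gamma T}.\tag{4}$$

*Proof.* See Appendix A.3.

**Remark 1 (sampling with replacement).** Suppose the indices $\pi_b(t)$ are independent and uniform, as in the original RAPSA. Then Lemma 1 holds with $R_n^t=\mathrm{Id}$ and with $N$ in place of $N-t$. The proofs of Propositions 2 and 3 apply with $\omega_t=1$, $\Lambda=0$ and $H=T/N$. For $T=N$ and $\gamma=N^{-1/2}$, we get $V=1$, $K=8$ and $\mathcal E(\bar x^N)\le195/\sqrt N$.

**Remark 2 (partial coordination).** Suppose the processors agree on $N/W$ consecutive windows of $W$ samples, and shuffle independently inside each window. Proposition 2 applies within each window, with $W$ in place of both $N$ and $T$. The proof of Proposition 3, summed over all windows, gives (4) with $T=N$, $H=\sum_{i\le W}1/i$ and $\Lambda=\gamma W$. The choice $\gamma=\min\{1/W,\,1/(H\sqrt N)\}$ yields

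$$\mathcal E(\bar x^N)\le C\Big(\frac WN+\frac{1+\log W}{\sqrt N}\Big).$$

Windows of length $\sqrt N$ therefore restore the usual rate up to a logarithm.

### 3.2 Instability of Shuffled RAPSA

We next show that the exponential in Proposition 2 cannot be removed. To see the mechanism, take two scalar blocks $u$ and $v$. Both descend on $(u-2v)^2$, which keeps $u\approx2v$. Suppose that $v$ alone also descends on $(u-v)^2$. Then $v$ moves toward $u$, while $u$ follows $2v$, and both grow exponentially.

A sample that block 1 has already read exerts exactly such a one-sided force, because only block 2 will see it again. The following proposition turns this observation into a learning problem.

**Proposition 4.** *Let $N\ge20000$ and $1\le k\le N/8$. Put*

$$\lambda:=\frac{k}{1600N},\qquad\Gamma^*:=\frac{5\log N}{\lambda},\qquad\Gamma_t:=\sum_{2k<s<t}\gamma_s.$$

*There is a two-block problem of dimension $O(N)$, depending only on $N$ and $k$, that satisfies Assumption 1, $\|\nabla f\|\le\frac12$ and $F\ge F(0)=0$, and that has the following property. Suppose $0\le m\le\lambda/4$ and*

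$$\gamma_s\prod_{s<\tau<N}(1-m\gamma_\tau)\ge\frac1N\qquad\text{for all }s\le2k.\tag{5}$$

*If the iterations $t$ with $\Gamma_t\ge\Gamma^*$ carry at least half the weight of $\hat x$, then $\mathcal E(\hat x)\ge\lambda/1000$.*

*Proof.* See Appendix B.

On this problem the algorithm starts at an optimum and is driven away from it. For a constant stepsize and $k$ proportional to $T$, the condition $\Gamma_T\ge\Gamma^*$ takes the form $\gamma T^2/N\ge C\log N$. The left side is the exponent in Proposition 2.

### 3.3 Exact Rates

We now combine the two preceding subsections. In the following theorems $B\ge2$ is arbitrary, $N\ge C$, and the problems in the lower bounds have dimension at most $CN+B$. We first consider a full pass with a constant stepsize.

**Theorem 5.** *Consider Algorithm 1 with $m=0$ and $\gamma_t=\gamma$.*

1. *If Assumptions 1–3 hold and $\gamma=\log N/(2N)$, then $\mathcal E(\bar x^N)\le C/\log N$.*
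2. *There is one problem satisfying Assumptions 1–3 on which, for every $\gamma\in(0,1]$,*
$$\min\{\mathcal E(\bar x^N),\ \mathcal E(x^N)\}\ge\frac c{\log N}.$$
*If $\gamma\ge C\log N/N$, both errors are at least $c$.*

*Proof.* See Appendix C.1.

In particular, the customary stepsize $1/\sqrt N$ leaves a constant error. The instability needs samples that are read by more than one block, and these are rare early in the pass. One may therefore try to decrease the stepsize or to stop early. The next theorem shows exactly how much this helps.

**Theorem 6.** *Consider Algorithm 1 with $m=0$.*

1. *If Assumptions 1–3 hold, $T=\lfloor(\frac1{10}N\log N)^{2/3}\rfloor$ and $\gamma_t=T^{-1/2}$, then $\mathcal E(\bar x^T)\le C(N\log N)^{-1/3}$.*
2. *There is one problem satisfying Assumptions 1–3 on which, for every nonincreasing sequence $\gamma_t\in[0,1]$ and all weights $q_t$,*
$$\mathcal E(\hat x)\ge c\,(N\log N)^{-1/3}.$$

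*Proof.* See Appendix C.2.

The optimal order is thus reached when each processor reads only a vanishing fraction of the training set.

We turn to strongly convex problems, where the condition number is at most $1+1/m$. The stepsize $\gamma_t=1/(1+mt)$ belongs to the family for which Mokhtari et al. (2016) obtain an $O(1/t)$ rate under sampling with replacement.

**Theorem 7.** *Consider Algorithm 1 with $0<m\le\frac12$ and $\gamma_t=1/(1+mt)$.*

1. *If Assumptions 1 and 2 hold, then $\mathcal E(x^N)\le e^{C/m}(\log N)^2/N$.*
2. *If $m\le c$ and $1/m\le N\le e^{c/m}$, there is a problem satisfying Assumptions 1 and 2, with $x^0=x^*$, on which $\mathcal E(x^N)\ge c$.*

*Proof.* See Appendix C.3.

Reaching a small constant error therefore takes $e^{\Theta(1/m)}$ samples in the worst case. With replacement, the proof of part 1 and Remark 1 give $\mathcal E(x^N)\le C/(m^4N)$, so polynomially many samples suffice.

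## 4. Conclusions

We determined the statistical cost of letting parallel processors read the same data in independent orders. On smooth convex problems, the rate $N^{-1/2}$ becomes $1/\log N$ for a full pass with a constant stepsize. The best nonincreasing stepsizes and averaging give $(N\log N)^{-1/3}$. The loss is avoided by sampling with replacement, as the original RAPSA does. It is avoided up to a logarithm by agreeing on windows of $\sqrt N$ samples.

These are worst-case statements, and we have not optimized the constants. We have not treated random block selection with $I<B$, or more than one pass.

## Appendix A. Proofs of the Stability Results

### A.1 Proof of Lemma 1

Before iteration $t$, block $b$ has exactly $N-t$ unread samples. Given $\mathcal F^t$, the index $\pi_b(t)$ is uniform among them. Each identity follows by considering one block at a time. The last claim uses $\|R_n^tg_n\|\le\|g_n\|$. ∎

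### A.2 Proof of Proposition 2

Since $\omega_t$ is increasing, comparison with an integral gives

$$\sum_{t<T}\omega_t\le2N\Big(1-\sqrt{1-T/N}\Big)=T+N\Big(1-\sqrt{1-T/N}\Big)^2\le T+\frac{T^2}N.\tag{6}$$

We also have $\omega_0=1$ and $\omega_t-1\le t\omega_t/N$. For $t\ge1$, we have $\gamma_{t-1}\le\min\{\gamma,1/(mt)\}$. Together with (6), these facts give

$$\sum_{t<T}\gamma_{t-1}(\omega_t-1)\le\Lambda.\tag{7}$$

Fix $j$ and $t$, and let $d=x^t-x^{t,j}$. By Assumption 1, the vector $g_n=\nabla f(x^t,\theta_n)-\nabla f(x^{t,j},\theta_n)$ satisfies the cocoercivity inequality $\|g_n\|^2\le\langle g_n,d\rangle$. Equivalently, $g_n=\frac12(d+\delta_n)$ with $\|\delta_n\|\le\|d\|$. Define

$$r_n=\Big(1-m\gamma_t-\frac{\gamma_t}2\Big)d-\frac{\gamma_t}2\delta_n,\qquad r_j'=\nabla f(x^{t,j},\theta_j)-\nabla f(x^{t,j},\theta_j'),$$

and $r_n'=0$ for $n\ne j$. Then

$$x^{t+1}-x^{t+1,j}=[r]-\gamma_t[r'].$$

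The coefficient of $d$ in $r_n$ is nonnegative, so $\|r_j\|\le(1-m\gamma_t)\|d\|$. Also $\|r'_j\|\le2$. Expand the square, apply Lemma 1 to each term, and use Minkowski's inequality for $[r]$. This gives

$$\mathbb E\big[\|x^{t+1}-x^{t+1,j}\|^2\mid\mathcal F^t\big]\le\Big(1-m\gamma_t+\frac{\gamma_t}2(\omega_t-1)\Big)^2\|d\|^2+\frac{4\gamma_t(1-m\gamma_t)\|d\|+4\gamma_t^2}{N-t}.$$

Put $s_t=(\mathbb E\|x^t-x^{t,j}\|^2)^{1/2}/\gamma_{t-1}$. Since $1-m\gamma_t=\gamma_t/\gamma_{t-1}$, we obtain

$$s_{t+1}^2\le\Big(1+\frac{\gamma_{t-1}}2(\omega_t-1)\Big)^2s_t^2+\frac{4s_t+4}{N-t},\qquad s_0=0.$$

By (7), the number $s=\max_{t\le T}s_t$ satisfies $s^2\le4e^\Lambda H(s+1)$. Hence $s\le4e^\Lambda H+2\sqrt{e^\Lambda H}\le K$, which is the first claim.

To prove (3), use Lemma 1 to write

$$\mathbb E\langle x^t-x^*,G^t\rangle=\frac1{N-t}\sum_n\mathbb E\big\langle R_n^t(x^t-x^*),\nabla f(x^t,\theta_n)\big\rangle.$$

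Replace both occurrences of $x^t$ in the $n$-th inner product by $x^{t,n}$. This changes it by at most $(\|x^t-x^*\|+1)\|x^t-x^{t,n}\|$. By the Cauchy–Schwarz inequality, the right side changes by at most $\omega_t^2\gamma_{t-1}K(D_t+1)$.

The pair $(R_n^t,x^{t,n})$ is independent of $\theta_n$ and has the same law as $(R_n^t,x^t)$. After the replacement, the $n$-th expectation therefore equals $\mathbb E\langle R_n^t(x^t-x^*),\nabla F(x^t)\rangle$. Summing with $\sum_nR_n^t=(N-t)\,\mathrm{Id}$ proves (3). ∎

### A.3 Proof of Proposition 3

Lemma 1 gives $\mathbb E\|G^t\|^2\le\omega_t^2$. By (3) and convexity,

$$D_{t+1}^2\le D_t^2-2\gamma\,\mathcal E(x^t)+\gamma^2\omega_t^2\big(1+2K(D_t+1)\big).$$

Let $D=\max_{t\le T}D_t$ and $A=1+V+2VK+2V^2K^2$. We have $D_0\le1$ and $\gamma^2\sum_{t<T}\omega_t^2=V$. Thus, for every $t\le T$,

$$D_t^2+2\gamma\sum_{s<t}\mathcal E(x^s)\le1+V+2VK(D+1)\le A+\frac{D^2}2.$$

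Maximizing over $t$ gives $D^2\le2A$. Taking $t=T$ and using convexity then gives $\gamma T\,\mathcal E(\bar x^T)\le A\le2+V+3V^2K^2$. ∎

## Appendix B. Proof of Proposition 4

### B.1 The Problem

Let $U=240N$. A sample $\theta$ is a uniformly random symbol in $\{1,\dots,U\}$. We call a set of exactly $k$ symbols a $k$-set.

There are at most $2^U$ such sets. By Hoeffding's inequality and a union bound for random sign vectors, we can assign them unit vectors $\nu_Q$ in dimension $O(N)$ with $|\langle\nu_P,\nu_Q\rangle|\le1/7$ for $P\ne Q$. Define the unit vectors

$$\alpha_Q=\frac{(\sqrt7\,\nu_Q,\,-1)}{\sqrt8},\qquad\beta_Q=\frac{(\sqrt7\,\nu_Q,\,1)}{\sqrt8}.$$

For distinct $k$-sets $P$ and $Q$,

$$\langle\alpha_P,\beta_P\rangle=\tfrac34,\qquad\langle\alpha_P,\alpha_Q\rangle=\langle\beta_P,\beta_Q\rangle\ge0,\qquad\langle\alpha_P,\beta_Q\rangle\le0.\tag{8}$$

Put $\beta_Q=0$ when $|Q|\ne k$.

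Block 1 is $(y,u)$ and block 2 is $v$. Here $y\in\mathbb R^U$, and $u$ and $v$ lie in the same space as the vectors $\beta_Q$. On any Euclidean space, let $h$ be the Huber function: $h(w)=\frac12\|w\|^2$ for $\|w\|\le1$, and $h(w)=\|w\|-\frac12$ otherwise.

**The amplifier.** For each $k$-set $Q$, let $\ell_Q(u,v)=\langle\alpha_Q,u\rangle-\langle\beta_Q,v\rangle$. Let $\mathcal K_\theta$ be the cone on which $\ell_Q\le0$ for all $k$-sets $Q$ containing $\theta$. Define

$$\phi_\theta(u,v)=h\big(\sqrt2\,\operatorname{dist}((u,v),\mathcal K_\theta)\big).$$

This is the infimal convolution of $h(\sqrt2\,\cdot)$ with the indicator of $\mathcal K_\theta$. It is therefore convex and $\sqrt2$-Lipschitz, and its gradient is $2$-Lipschitz.

**The trigger.** Put $\tilde y_i=y_i-\min_jy_j-\frac1{20N}$. For every set $Q$ of at most $k+1$ symbols, including the empty set, define the score

$$S_Q(x)=\sum_{i\in Q}\tilde y_i-\langle\beta_Q,2u+v\rangle.$$

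Each score is convex and $2N$-Lipschitz. With $\varepsilon=1/(1000N^3)$, let $\psi$ be the Moreau envelope

$$\psi(x)=\min_{x'}\Big\{\varepsilon\max_QS_Q(x')+\tfrac12\|x-x'\|^2\Big\}.$$

We use the standard properties of this envelope (Bauschke and Combettes, 2017). It is convex and has a $1$-Lipschitz gradient. If $x'$ is the minimizer, then $\nabla\psi(x)=x-x'$, and this vector is a subgradient of $\varepsilon\max_QS_Q$ at $x'$.

In particular, $\|\nabla\psi(x)\|=\|x-x'\|\le2N\varepsilon$. Furthermore, $\nabla\psi(x)/\varepsilon$ is a convex combination of subgradients of the scores that are maximal at $x'$. Call the corresponding sets *active*. Since the scores are $2N$-Lipschitz,

$$Q\text{ active at }x\quad\Longrightarrow\quad \max_{Q'}S_{Q'}(x)-S_Q(x)\le8N^2\varepsilon=\frac1{125N}.\tag{9}$$

**The loss.** With $\bar y=\frac1U\sum_iy_i$, define

$$f(x,\theta)=\frac1{10}\big[\bar y-y_\theta+\psi(x)+h(u-2v)\big]+\frac1{20}\phi_\theta(u,v).\tag{10}$$

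This function is convex. Its gradient has Lipschitz constant at most $\frac{1+5}{10}+\frac2{20}<1$ and norm at most $\frac{1+2N\varepsilon+\sqrt5}{10}+\frac{\sqrt2}{20}<\frac12$. The term $\bar y-y_\theta$ has mean zero. All other terms are nonnegative and vanish at the origin. Hence $F\ge F(0)=0$.

### B.2 The Gradients Along the Trajectory

Let $\sigma$ be the first time at which the samples $\theta_{\pi_1(0)},\dots,\theta_{\pi_1(\sigma-1)}$ contain $k$ distinct symbols. Let $P$ be the set of these symbols. The expected number of repetitions among $2k$ samples is at most $2k^2/U$. Markov's inequality therefore gives $\Pr(\sigma\le2k)\ge\frac12$.

Until the end of Appendix B.4, we condition on $\pi_1$, on $\sigma\le2k$, and on the first $\sigma$ samples read by block 1. Write $\alpha=\alpha_P$ and $\beta=\beta_P$, and define the cone

$$\mathcal C=\{r\beta-r'\alpha:\ r,r'\ge0\}.$$

By (8), for every $k$-set $Q\ne P$ and every $w\in\mathcal C$,

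$$\langle\alpha_Q,w\rangle\le0\le\langle\beta_Q,w\rangle.\tag{11}$$

**Gradient of the amplifier.** Let $u,v\in\mathcal C$, and write $\ell_P^+=\max\{\ell_P(u,v),0\}$. By (11), $\ell_Q(u,v)\le0$ for all $Q\ne P$. If $\theta\notin P$, it follows that $(u,v)\in\mathcal K_\theta$.

If $\theta\in P$, consider the point $(u,v)-\frac12\ell_P^+\cdot(\alpha,-\beta)$, which is the projection of $(u,v)$ onto $\{\ell_P\le0\}$. By (8), this point still satisfies the other constraints. It is therefore the projection onto $\mathcal K_\theta$. In both cases,

$$\nabla\phi_\theta(u,v)=\mathbf 1\{\theta\in P\}\,\varphi\cdot(\alpha,-\beta),\qquad\varphi:=\min\{\ell_P^+,1\}.\tag{12}$$

**Gradient of the trigger.** By (2) and (10), the vector $y^t$ is the sum of three parts:

- a multiple of the all-ones vector;
- for each $s<t$, a mark of size $\frac1{10}\gamma_s\prod_{s<\tau<t}(1-m\gamma_\tau)$ in coordinate $\theta_{\pi_1(s)}$;
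- a contribution from $\psi$, of norm at most $N\cdot\frac1{10}\cdot2N\varepsilon=\frac1{5000N}$.

By (5), every mark made at a time $s\le2k$ has size at least $\frac1{10N}$. Some coordinate is unmarked, because $U>N$. Hence

$$\tilde y_i^t\ge\frac1{25N}\ \text{ if $i\in P$ is marked},\qquad\tilde y_i^t\le-\frac1{25N}\ \text{ if $i$ is unmarked}.$$

These margins exceed the tolerance in (9). There are three cases.

- *Suppose $t<\sigma$ and $u^t=v^t=0$.* Every $k$-set contains an unmarked symbol, and removing it raises the score by at least $\frac1{25N}$. No $k$-set is active, so $u^{t+1}=v^{t+1}=0$. By induction, $u^t=v^t=0$ for all $t\le\sigma$.
- *Suppose $t=\sigma$.* The marked symbols are exactly those of $P$, so $P$ is the only active set.
- *Suppose $t>\sigma$ and $u^t,v^t\in\mathcal C$.* A $k$-set $Q\ne P$ misses some $i\in P$. By (11), $S_{Q\cup\{i\}}(x^t)-S_Q(x^t)\ge\tilde y_i^t$. Hence $Q$ is not active.

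In the last two cases we conclude that

$$\nabla_{(u,v)}\psi(x^t)=-\varepsilon\rho_t\,(2\beta,\beta),\qquad0\le\rho_t\le1,\qquad\rho_\sigma=1.\tag{13}$$

### B.3 Reduction to One Variable

Define the linear functions

$$\Delta=u-2v,\qquad z=\tfrac15\langle2\alpha-\beta,\,2u+v\rangle.$$

Then $\ell_P=z+\frac15\langle\alpha+2\beta,\Delta\rangle$, and so

$$|\ell_P-z|\le\|\Delta\|.\tag{14}$$

Write $z_t$, $\Delta_t$ and $\varphi_t$ for the values at $x^t$, and put $\hat z_t=\min\{z_t,1\}$. We claim that, for $t\ge\sigma$,

$$u^t,v^t\in\mathcal C,\qquad z_t\ge0,\qquad\|\Delta_t\|\le\hat z_t/2.\tag{15}$$

This holds at $t=\sigma$. Suppose it holds at $t$, and let $\xi_{b,t}=\mathbf 1\{\theta_{\pi_b(t)}\in P\}$. Since $\|\Delta_t\|\le1$, equations (12) and (13) give

$$\begin{aligned}
u^{t+1}&=(1-m\gamma_t)u^t-\tfrac{\gamma_t}{10}\Delta_t-\tfrac{\gamma_t}{20}\xi_{1,t}\varphi_t\alpha+\tfrac{\gamma_t}{5}\varepsilon\rho_t\beta,\\
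v^{t+1}&=(1-m\gamma_t)v^t+\tfrac{\gamma_t}{5}\Delta_t+\tfrac{\gamma_t}{20}\xi_{2,t}\varphi_t\beta+\tfrac{\gamma_t}{10}\varepsilon\rho_t\beta.
\end{aligned}$$

Both right sides are nonnegative combinations of $u^t$, $v^t$, $\beta$ and $-\alpha$. They therefore lie in $\mathcal C$. Using $\langle\alpha,\beta\rangle=\frac34$, we also get

$$\begin{aligned}
\Delta_{t+1}&=\big(1-m\gamma_t-\tfrac{\gamma_t}2\big)\Delta_t-\tfrac{\gamma_t}{20}\varphi_t(\xi_{1,t}\alpha+2\xi_{2,t}\beta),\\
z_{t+1}&=(1-m\gamma_t)z_t+\tfrac{\gamma_t}{200}\varphi_t(\xi_{2,t}-5\xi_{1,t})+\tfrac{\gamma_t}{20}\varepsilon\rho_t.
\end{aligned}$$

By (14) and (15), $\frac12\hat z_t\le\varphi_t\le\frac32\hat z_t$. Consequently,

$$z_{t+1}\ge(1-m\gamma_t)z_t-\tfrac{3\gamma_t}{80}\xi_{1,t}\hat z_t+\tfrac{\gamma_t}{400}\xi_{2,t}\hat z_t.\tag{16}$$

In particular, $\hat z_{t+1}\ge(1-m\gamma_t-\frac3{80}\gamma_t)\hat z_t\ge0$. On the other hand,

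$$\|\Delta_{t+1}\|\le\big(1-m\gamma_t-\tfrac{\gamma_t}2+\tfrac{9\gamma_t}{20}\big)\frac{\hat z_t}2\le\frac{\hat z_{t+1}}2.$$

This proves (15).

At time $\sigma$, condition (5) gives

$$z_{\sigma+1}=\frac{\gamma_\sigma\varepsilon}{20}\ge\frac1{20000N^4}\ge N^{-5}.$$

By (16), $z_t$ stays positive afterwards.

### B.4 Growth

Let $\xi_t$ indicate that $\pi_2(t)\in\{\pi_1(0),\dots,\pi_1(\sigma-1)\}$, so that $\xi_t\le\xi_{2,t}$. Put $\eta_t=\gamma_t(m+\frac3{80}\xi_{1,t})\le\frac12$. For $t>\sigma$, inequality (16) and the bounds $z_t/(1+z_t)\le\hat z_t\le z_t$ imply

$$z_{t+1}\ge(1-\eta_t)\,z_t\Big(1+\frac{\gamma_t\xi_t}{400(1+z_t)}\Big).$$

Set $Y_t=1/z_t-1$ and take reciprocals. We have $1/(1-\eta_t)\le1+2\eta_t$ and $1/(z_t(1+z_t))\ge Y_t$. Also $1/(1+r)\le1-r/2$ for $r\in[0,1]$. These give the linear recursion

$$Y_{t+1}\le A_tY_t+2\eta_t,\qquad A_t:=(1+2\eta_t)\Big(1-\frac{\gamma_t\xi_t}{800}\Big)>0.\tag{17}$$

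The time $\sigma$ is a stopping time for the samples read by block 1. The later samples in its order are therefore independent, uniform, and independent of $\pi_2$. Thus the $\eta_t$ are independent of one another and of the sequence $(\xi_t)$, and

$$\mathbb E[2\eta_t]=\gamma_t\Big(2m+\frac{3k}{40U}\Big)\le\lambda\gamma_t.$$

The sequence $(\xi_t)_{t<N}$ is a uniformly random arrangement of $\sigma\ge k$ ones among $N$ places. For any set $J$ of times, it follows that $\mathbb E\prod_{t\in J}(1-\xi_t)\le(1-k/N)^{|J|}$. Write each factor $1-r\xi_t$ as $(1-r)+r(1-\xi_t)$ and expand the product. This yields

$$\mathbb E\prod_{t\in J}\Big(1-\frac{\gamma_t\xi_t}{800}\Big)\le\prod_{t\in J}\Big(1-\frac{\gamma_tk}{800N}\Big)=\prod_{t\in J}(1-2\lambda\gamma_t).$$

Now unroll (17) from $Y_{\sigma+1}\le N^5$ and take expectations. Since $(1+\lambda\gamma_t)(1-2\lambda\gamma_t)\le1-\lambda\gamma_t$,

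$$\mathbb E\,Y_t\le N^5\prod_{\sigma<\tau<t}(1-\lambda\gamma_\tau)+\sum_{\sigma<s<t}\lambda\gamma_s\prod_{s<\tau<t}(1-\lambda\gamma_\tau)\le N^5e^{-\lambda\Gamma_t}+1.$$

The last step holds because the sum telescopes and $\sigma\le2k$.

If $\Gamma_t\ge\Gamma^*$, then $\mathbb E[1/z_t]\le3$, and Jensen's inequality gives $\mathbb E\,z_t\ge\frac13$. The function $z$ is linear and is nonnegative at every iterate. The hypothesis on the weights therefore yields

$$z(\hat x)\ge0,\qquad\mathbb E\,z(\hat x)\ge\tfrac16.\tag{18}$$

### B.5 The Risk

For $\theta\in P$, we have $\mathcal K_\theta\subseteq\{\ell_P\le0\}$, so $\phi_\theta\ge h(\ell_P^+)$ everywhere. A fresh sample lies in $P$ with probability $k/U$, and $k/(20U)=\lambda/3$. Hence, at every point with $z\ge0$,

$$F_m(x)\ge\frac1{10}h(\Delta)+\frac\lambda3h(\ell_P^+)\ge\frac{2\lambda}3\,h\Big(\frac{\|\Delta\|+\ell_P^+}2\Big)\ge\frac{2\lambda}3\,h\Big(\frac z2\Big).$$

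The last step uses (14). By (18) and Jensen's inequality, the conditional expectation of $F_m(\hat x)$ is at least $\frac{2\lambda}3h(\frac1{12})=\lambda/432$. Since $\min F_m=0$ and $\Pr(\sigma\le2k)\ge\frac12$, we conclude that $\mathcal E(\hat x)\ge\lambda/864$. ∎

## Appendix C. Proofs of Theorems 5, 6 and 7

In the lower bounds, the loss does not depend on blocks $3,\dots,B$.

Proposition 4 handles large stepsizes. To handle small ones in Theorems 5 and 6, add a scalar coordinate $w$ to block 1 and an independent uniform sign $\zeta$ to each sample. With $\mu=1/(10\Gamma^*)$, add to (10) the term

$$\frac1{16\mu}\,h\big(4\mu(w-1)\big)+\frac{\zeta w}4.$$

The resulting problem satisfies Assumptions 1–3. Its two parts evolve separately, and their excess risks add.

By induction, $|w^t-1|\le1/(4\mu)$. On this interval the expectation of the new term is $\frac\mu2(w-1)^2$, and the recursion for $w$ is linear. Let $\zeta_s$ be the sign read by block 1 at time $s$. Then

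$$1-w^t=b_t+\frac14\sum_{s<t}a_{s,t}\zeta_s,\qquad b_t=\prod_{\tau<t}(1-\mu\gamma_\tau),\qquad a_{s,t}=\gamma_s\prod_{s<\tau<t}(1-\mu\gamma_\tau).$$

Put $a_{s,t}=0$ for $s\ge t$. Let $\bar b=\sum_tq_tb_t$ and $\bar a_s=\sum_tq_ta_{s,t}$. The signs are independent, so

$$\mathcal E(\hat x)\ge\frac\mu2\Big(\bar b^2+\frac1{16}\sum_s\bar a_s^2\Big).\tag{19}$$

### C.1 Proof of Theorem 5

*Part 1.* Take $T=N$ in Proposition 3. Then $H\le1+\log N$ and $e^\Lambda=\sqrt N$. It follows that $V=O((\log N)^3/N)$ and $VK=O((\log N)^4/\sqrt N)$. Since $\gamma T=\frac12\log N$, the claim follows from (4).

*Part 2.* Take $k=\lfloor N/8\rfloor$. Then $\lambda\ge c$ and $\Gamma^*\le C\log N$.

Both $\bar x^N$ and $x^N$ put at least half their weight on the times $t\ge\lfloor N/2\rfloor$. At those times, $\Gamma_t\ge\gamma N/5$. If $\gamma N\ge5\Gamma^*$, then (5) holds, and Proposition 4 gives excess risk at least $\lambda/1000\ge c$.

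If $\gamma N<5\Gamma^*$, then $b_t\ge1-\mu\gamma N\ge\frac12$ for every $t$. Now (19) gives excess risk at least $\mu/8\ge c/\log N$. ∎

### C.2 Proof of Theorem 6

*Part 1.* For large $N$ we have $T\le N/2$, so $H\le2T/N$ and $V\le2$. Moreover, $\Lambda=T^{3/2}/N\le\frac1{10}\log N$. Hence

$$K\le CN^{1/10}\sqrt{T/N}\le CN^{1/10-1/6}(\log N)^{1/3}\le C.$$

By (4), $\mathcal E(\bar x^T)\le C/\sqrt T$.

*Part 2.* Put $\delta=(N\log N)^{-1/3}$ and $k=\lceil\delta^{-2}\rceil$. For large $N$, we have $k\le N/8$, $\lambda\ge c\delta$ and $c\delta\le\mu\le C\delta$. Choose a median $T$ of the weights, so that $\sum_{t\le T}q_t\ge\frac12$ and $\sum_{t\ge T}q_t\ge\frac12$.

Suppose $\Gamma_T\ge\Gamma^*$. Since $\Gamma^*\ge1$ and the stepsizes are nonincreasing, $\gamma_s\ge1/N$ for all $s\le2k$. Proposition 4 gives $\mathcal E(\hat x)\ge\lambda/1000\ge c\delta$.

Suppose instead that $\Gamma_T<\Gamma^*$. For every $t\le T$, telescoping gives

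$$b_t+\mu\sum_{s\le2k}a_{s,t}=\prod_{2k<\tau<t}(1-\mu\gamma_\tau)\ge1-\mu\Gamma_T\ge\frac12.$$

All coefficients are nonnegative, so $\bar b+\mu\sum_{s\le2k}\bar a_s\ge\frac14$. Thus either $\bar b\ge\frac18$, or the Cauchy–Schwarz inequality gives $\sum_s\bar a_s^2\ge1/(64\mu^2(2k+1))$. By (19),

$$\mathcal E(\hat x)\ge c\min\Big\{\mu,\frac1{\mu k}\Big\}\ge c\delta.\qquad∎$$

### C.3 Proof of Theorem 7

*Part 1.* Apply Proposition 2 with $\gamma=1$ and $T=N$. Then $H\le1+\log N$ and $K\le8e^{2/m}H$.

The identity $1-m\gamma_t=\gamma_t/\gamma_{t-1}$ gives $x^t=-\gamma_{t-1}\sum_{s<t}G^s$. By Lemma 1 and (6),

$$(\mathbb E\|x^t\|^2)^{1/2}\le2t\gamma_{t-1}\le2/m.$$

Since $\nabla F(x^*)=-mx^*$, we also have $\|x^*\|\le1/m$. Therefore $D_t+1\le4/m$.

The rescaled error $Z^t=(x^t-x^*)/\gamma_{t-1}$ satisfies $\|Z^0\|\le1/m$ and

$$Z^{t+1}=Z^t-\big(G^t-\nabla F(x^*)\big).$$

By (3) and the monotonicity of $\nabla F$,

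$$\mathbb E\|Z^{t+1}\|^2\le\mathbb E\|Z^t\|^2+\omega_t^2\Big(\frac{8K}m+4\Big).$$

Sum over $t$ and use $\gamma_{N-1}\le1/(mN)$. Since $\nabla F_m$ is $2$-Lipschitz,

$$\mathcal E(x^N)\le D_N^2\le\frac{m^{-2}+NH(4+8K/m)}{m^2N^2}\le e^{C/m}\,\frac{(\log N)^2}N.$$

*Part 2.* Use the problem of Proposition 4 with $k=\lfloor N/8\rfloor$. Then $\lambda\ge1/14400$. If $m$ is small enough, we have $m\le\lambda/4$ and $N\ge1/m\ge20000$.

The left side of (5) equals $\gamma_{N-1}$, which is at least $1/N$. Moreover,

$$\Gamma_N\ge\frac{N/2}{1+mN}\ge\frac1{4m}.$$

This exceeds $\Gamma^*\le72000\log N$ whenever $N\le e^{c/m}$ with $c$ small enough. Proposition 4, applied to $\hat x=x^N$, gives $\mathcal E(x^N)\ge\lambda/1000\ge c$. ∎
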